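# Preference-Preserving Privacy Noise Beyond Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning agents that act for people are asked to judge risk as people do and to protect their data. One proposal adds privacy noise to sampled returns and then evaluates them with cumulative prospect theory (CPT). A CPT agent treats the noise as part of the gamble, so we ask which preferences it is left with, and whether any private noise preserves the original ones. We show that, at every privacy level, suitable noise makes a standard CPT agent approximate *any* continuous preference over lotteries. We characterize the smooth weighting functions with this property. We then determine the cost of preserving the agent's own valuation. For weights with power-law tails of order $\eta$, the best error of the CPT estimator on $N$ locally $(\epsilon,\delta)$-private samples, over all mechanisms with $\epsilon\le1$ and $\delta\le1/N$, is of exact order $(1+\log N/\log(2/\epsilon))^{-2\eta}$.

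## I. Introduction

Autonomous systems increasingly make decisions for people, using data those people would rather not reveal. Cumulative prospect theory [2] is a standard model of how people value uncertain outcomes, and differential privacy [3] is a standard way to protect data. Rajabi, Ramasubramanian, Al Maruf and Poovendran [1] combined the two in reinforcement learning (RL). Their estimation routine adds Gaussian noise to each sampled Bellman target, sorts the noisy samples, and applies CPT utilities and weights.

For an agent that maximizes an expectation, centered noise averages out. For a CPT agent it does not, because the agent overweights the tails of the noise. If $\rho$ is the CPT-value and $K$ is the noise mechanism, the agent values a lottery $\mu$ at $\rho(\mu K)$ instead of $\rho(\mu)$. This raises a question: *which valuations $\mu\mapsto\rho(\mu K)$ can private noise produce, and is $\rho$ itself among them?*

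Familiar noise suggests a negative answer. Order-preserving mechanisms, such as Laplace noise, reduce the agent to an expected-utility maximizer at high privacy (Proposition 1). General mechanisms behave very differently:

- We give a mechanism that makes $\rho(\mu K)$ a one-hidden-layer network in $\mu$, with the agent's weighting function as its activation.
- We prove that these networks approximate every continuous functional of $\mu$, at every privacy level, if all even-order derivatives of the weighting function change sign. The condition cannot be weakened (Theorem 1). It holds for the Tversky–Kahneman and Prelec weights. Noise alone can therefore steer the CPT Bellman recursion to any continuous nested criterion.
- We find the best error of the CPT estimator over all private mechanisms, up to constant factors and jointly in $N$ and $\epsilon$ (Theorem 2). For the agent of [1], accuracy $\xi$ takes $(2/\epsilon)^{\Theta(\xi^{-1/1.22})}$ samples.

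Section II reviews earlier work and Section III gives background. Section IV states the problem and treats order-preserving noise. Section V proves the main results, Section VI applies them to the agent of [1], and Section VII concludes.

## II. Related Work

The CPT estimator is due to Jie et al. [4]. In [1] it is combined with the functional noise of Wang and Hegde [5]. Locally private RL with expected rewards is studied in [6]. Liao et al. [7] use prospect theory to model participation in private data collection, without probability weighting.

The closest work is on debiasing. Calmon et al. [8] transform a Laplace-noised value into an unbiased estimate of a smooth function of the input. Applied to each sample, this answers our question for smooth expected utility. Kamath et al. [9] use analyticity to rule out certain unbiased private estimators. Minimax rates are known for various locally private functionals [10], [11], for distribution functions [12], and for conditional value-at-risk under central privacy [13]. Those works design the estimator together with the mechanism. Here the evaluator is fixed and nonlinear in probabilities, and only the noise is designed.

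In decision theory, large independent background risk is known to make agents nearly risk neutral toward small gambles [14], and smooth preferences are locally of expected-utility form [15]. Proposition 1 is a privacy version of these facts. Azevedo and Gottlieb [16] show that designed lotteries can extract unbounded profit from a CPT agent. We know of no earlier description of the preferences that noise can induce in such an agent.

Our proofs borrow three ideas. Extracting monomials from an activation by shrinking its inner weight comes from neural approximation [17], [18]. Here the outer weights must also be nonnegative and the units must form a private channel, which changes the criterion of [17]. Bounding bias through polynomial approximation is standard in functional estimation [19]. Trading degree against resolution is the idea behind sparse grids [20].

## III. Preliminaries

Write $\bar p=\min(p,1-p)$ and $\mu(g)=\int g\,d\mu$. The supremum norm on $[0,1]$ is $\|\cdot\|$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the agent and the input interval.

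### A. Cumulative Prospect Theory

A *weight* is an increasing homeomorphism of $[0,1]$. A *utility* $u$ is an increasing homeomorphism of $\mathbb R$ with $u(0)=0$. Its positive and negative parts are the gain and loss utilities of [1].

**Definition 1.** Given a utility $u$ and weights $w^\pm$, the CPT-value of a random variable $Y$, or of its law, is
$$\rho(Y)=\int_0^\infty w^+\big(\mathbb P(u(Y)>t)\big)\,dt-\int_0^\infty w^-\big(\mathbb P(u(Y)<-t)\big)\,dt .$$
Whenever we write $\rho(Y)$, both integrals are required to be finite.

Our quantitative results concern weights with power-law tails. Section VI shows that the weights used in the experiments of [1] qualify.

**Definition 2.** A weight $w\in C^\infty(0,1)$ is *regular of order* $\beta\in(0,1)$ if
$$w'(p)\ge c\,\bar p^{\,\beta-1},\qquad |w^{(k)}(p)|\le C^k k!\,\bar p^{\,\beta-k}\quad(k\ge1),\tag{1}$$
and, for some $\lambda_0,\lambda_1,\tau>0$, as $p\to0$,
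$$w(p)=\lambda_0p^\beta+O(p^{\beta+\tau}),\qquad 1-w(1-p)=\lambda_1p^\beta+O(p^{\beta+\tau}).\tag{2}$$

### B. Differential Privacy

Inputs lie in a compact interval $I$ with $0$ in its interior. The set $\mathcal P(I)$ of laws on $I$ carries the weak topology. A *mechanism* is a Markov kernel $K=(K_x)_{x\in I}$ with real outputs, and $\mu K$ is its output law when the input has law $\mu$.

**Definition 3.** Laws $P_0,P_1$ are *$(\epsilon,\delta)$-close* if $P_i(B)\le e^\epsilon P_{1-i}(B)+\delta$ for $i=0,1$ and all events $B$. A mechanism is *$(\epsilon,\delta)$-private* if all pairs $K_x,K_{x'}$ are $(\epsilon,\delta)$-close. We omit $\delta$ when it is zero.

Throughout, $0<\epsilon\le1$. If $P_0,P_1$ are $\epsilon$-close, then applying the definition to $B$ and its complement gives
$$|P_1(B)-P_0(B)|\le2\epsilon\,\bar p\quad\text{for all $p$ between $P_0(B)$ and $P_1(B)$}.\tag{3}$$

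**Lemma 1** ([21]). If $P_0,P_1$ are $(\epsilon,\delta)$-close, then $P_i=(1-\delta)P_i'+\delta P_i''$ for laws $P_i',P_i''$ such that $P_0',P_1'$ are $\epsilon$-close.

### C. Polynomial Approximation

We use three classical facts [22].

- *Markov's inequality.* A polynomial of degree at most $n$ satisfies $\|P'\|\le2n^2\|P\|$.
- *Jackson's kernel.* For $n\ge1$ there is an even, nonnegative trigonometric polynomial $\mathcal J_n$ of degree at most $n$ with $\int_{-\pi}^\pi\mathcal J_n=1$ and $\int_{-\pi}^\pi h^2\mathcal J_n(h)\,dh\le Cn^{-2}$.
- *Bernstein's theorem.* Let $\varrho>1$. If $F$ is holomorphic and bounded by $B$ inside the ellipse $\frac12+\frac14(\varrho e^{i\theta}+\varrho^{-1}e^{-i\theta})$, then $\|F-P\|\le2B\varrho^{-m}/(\varrho-1)$ for some $P$ of degree at most $m$.

## IV. CPT-Based Learning from Private Samples

At a state-action pair $(s,a)$, a CPT learner needs $\rho(X)$ for the Bellman target $X=r(s,a)+\gamma V(s')$. Let $\mu$ be the law of $X$. Each of $N$ independent copies of $X$ passes through $K$, giving $Y_1,\dots,Y_N$. The estimator $\hat\rho_N$ of [4] is the CPT-value of the empirical law of the $Y_i$.

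**Definition 4.** The *bias* of $K$ is $b(K)=\sup_\mu|\rho(\mu K)-\rho(\mu)|$. The *optimal error* is
$$R_N(\epsilon,\delta)=\inf_{K\ (\epsilon,\delta)\text{-private}}\ \sup_{\mu\in\mathcal P(I)}\ \mathbb E\,|\hat\rho_N-\rho(\mu)| .$$

**Remark 1.** Noise is drawn afresh for each sample, and privacy is per sample, as in the local model [6]. This differs from the guarantee on value functions sought in [1], and it does not cover noise shared among samples. The mechanism may depend on $N$ and on the agent. Any change of the evaluator's utility, and any sample-by-sample debiasing, can be absorbed into $K$.

Relabeling inputs and outputs by $u$ preserves privacy and order. In the proofs we therefore take $u(x)=x$. We also take $I=[-1,1]$, since other intervals change only the constants. Let $\mu_z$ denote the law on $\{0,1\}$ with mean $z$, so that $\rho(\mu_z)=w^+(z)$.

Call $K$ *monotone* if $K_x(t,\infty)$ is nondecreasing in $x$ for every $t$. All additive noise is monotone, with or without clipping.

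**Proposition 1.** Let $w^\pm$ be regular, let $K$ be monotone and $\epsilon$-private, and put $v(x)=\rho(K_x)$. Then
$$|\rho(\mu K)-\mu(v)|\le C\epsilon\,(\max v-\min v)\quad\text{for all }\mu,\qquad\text{and}\qquad b(K)\ge c.$$

*Proof.* Fix $t>0$ and $x_0<x_1$. Put $k(x)=K_x(t,\infty)$ and $f(z)=w^+((1-z)k(x_0)+zk(x_1))$. By (1), $|(w^+)''/(w^+)'|\le C/\bar p$. By (3), $\log(w^+)'$ therefore varies by at most $C\epsilon$ on $[k(x_0),k(x_1)]$. Hence
$$|f'(z)-(f(1)-f(0))|\le C\epsilon\,(f(1)-f(0)).\tag{4}$$
The loss integrand, taken with its minus sign, is also nondecreasing in $z$ and satisfies (4).

Take $(x_0,x_1)=(-1,1)$. On the range of $k$, the weight $w^+$ is within $C\epsilon(f(1)-f(0))$ of an affine function. Thus $|w^+(\mu(k))-\mu(w^+\circ k)|\le C\epsilon(f(1)-f(0))$, and likewise for losses. Integrating in $t$ proves the first claim.

Next take $(x_0,x_1)=(0,1)$ and $F(z)=\rho(\mu_zK)$. Integrating (4) gives $F(z)-F(0)\le Cz(F(1)-F(0))$. If $b(K)\le1$, it follows that $w^+(z)-2b(K)\le3Cz$. Since $w^+(z)/z\to\infty$ as $z\to0$, a small fixed $z$ proves the second claim. ∎

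## V. Preference-Preserving Private Noise

We now drop monotonicity. We first describe a family of mechanisms, then identify the preferences it can induce, and finally analyze the cost of inducing $\rho$.

### A. Algorithm

> **Algorithm 1: Ladder mechanism**
>
> **Require:** an input $x$; a number $q\in(0,1)$; centers $p_1>\dots>p_n$ and radii $h_j>0$ such that the intervals $[p_j-h_j,p_j+h_j]$ lie in $[0,1-q]$ and have disjoint interiors; measurable functions $k_j$ on $I$ with $|k_j-p_j|\le\epsilon h_j/4$; coefficients $a_0,\dots,a_n\ge0$.
>
> Set $k_{n+1}=0$ and return one of the following:
> 1. $a_1+\dots+a_j$ with probability $k_j(x)-k_{j+1}(x)$, for $1\le j\le n$;
> 2. $0$ with probability $1-q-k_1(x)$;
> 3. $-a_0/w^-(q)$ with probability $q$.

**Lemma 2.** Algorithm 1 is $\epsilon$-private, and
$$\rho(\mu K)=\sum_{j=1}^n a_j\,w^+(\mu(k_j))-a_0.\tag{5}$$

*Proof.* We have $p_j-p_{j+1}\ge h_j+h_{j+1}$, $p_n\ge h_n$ and $1-q-p_1\ge h_1$. So each probability is within a factor $1\pm\epsilon/4$ of a positive number that does not depend on $x$. Privacy follows from $(1+\epsilon/4)/(1-\epsilon/4)\le e^\epsilon$.

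For $t$ strictly between $a_1+\dots+a_{j-1}$ and $a_1+\dots+a_j$, the output exceeds $t$ with probability $\mu(k_j)$. The loss integral equals $a_0$. This gives (5). ∎

For example, take $k_1=p_1+\kappa g$, $k_2=p_2-\kappa g$ and $a_j=\kappa^{-2}/(w^+)'(p_j)$. The terms of (5) that are linear in $\mu(g)$ cancel. As $\kappa\to0$, a multiple of $\mu(g)^2$ remains, apart from a constant. Monotone noise cannot produce this cancellation.

### B. Attainable Preferences

In this subsection $w=w^+$ is any weight in $C^\infty(0,1)$.

**Assumption 1.** For every even $m\ge2$, the derivative $w^{(m)}$ takes both signs on $(0,1)$.

This holds whenever $w'$ is unbounded near both endpoints. Indeed, if $w^{(m)}\ge0$ with $m$ even, Taylor's formula at $1/2$ bounds $w'$ above by a polynomial on $(0,1/2)$. If $w^{(m)}\le0$, it does so on $(1/2,1)$. Regular weights and the inverse-S weights of Prelec [23] are therefore covered. So is every smooth non-polynomial weight with $w(1-p)=1-w(p)$, since its even derivatives are antisymmetric and nonzero.

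A family of vectors *positively spans* $\mathbb R^m$ if every vector is a nonnegative combination of its members.

**Lemma 3.** Under Assumption 1, for every $m$, finitely many of the vectors
$$v(p,b)=\big(w^{(i)}(p)\,b^i/i!\big)_{i=1}^m,\qquad p\in(0,1),\ |b|\le1,$$
positively span $\mathbb R^m$. Their points $p$ can be taken distinct and outside any given finite set.

*Proof.* If the convex cone generated by all $v(p,b)$ is not $\mathbb R^m$, there is $y\ne0$ with $\langle y,v(p,b)\rangle\ge0$ for all $p,b$. Let $i$ be the first index with $y_i\ne0$. Letting $b\to0$ from each side gives $y_iw^{(i)}(p)(\pm1)^i\ge0$ for all $p$. For even $i$ this contradicts Assumption 1. For odd $i$ it gives $w^{(i)}\equiv0$, and so $w^{(i+1)}\equiv0$, again a contradiction.

Thus finitely many vectors $v_j$ generate all the signed coordinate vectors. Positive spanning is equivalent to $\min_{|y|=1}\max_j\langle y,v_j\rangle>0$, which survives small changes of the points $p$. ∎

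**Theorem 1.** For a weight $w^+\in C^\infty(0,1)$, the following are equivalent.

(a) Assumption 1 holds.

(b) For every weight $w^-$, every continuous $\Phi:\mathcal P(I)\to\mathbb R$ and all $\epsilon,\xi>0$, there is an $\epsilon$-private mechanism with finitely many outputs such that
$$\sup_{\mu\in\mathcal P(I)}|\rho(\mu K)-\Phi(\mu)|\le\xi .$$

If (a) fails, then (b) fails for $w^-(p)=1-w^+(1-p)$, even without the privacy requirement.

*Proof.* Assume (a). By the Stone–Weierstrass theorem, polynomials in finitely many moments of $\mu$ are dense in $C(\mathcal P(I))$. Every multivariate polynomial is a linear combination of powers of linear forms. We may therefore suppose that
$$\Phi(\mu)=c_0+\sum_r P_r(\mu(g_r)),\qquad P_r(z)=\sum_{i=1}^m\pi_{ri}z^i,$$
where the sum over $r$ is finite and $|g_r|\le1$.

For each $r$, choose a positively spanning family $v(p_{rj},b_{rj})$ by Lemma 3, with all the $p_{rj}$ distinct. Choose one further point $p_*$. Fix $q$ and radii around these points as Algorithm 1 requires. Constants in this proof may depend on $\Phi$ and on these choices.

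For small $\kappa>0$, positive spanning gives $a_{rj}\ge0$ of size $O(\kappa^{-m})$ with
$$\sum_j a_{rj}\,v(p_{rj},b_{rj})=(\pi_{ri}\kappa^{-i})_{i=1}^m .$$
Taylor's theorem then gives, uniformly for $|z|\le1$,
$$\sum_j a_{rj}\big[w(p_{rj}+\kappa b_{rj}z)-w(p_{rj})\big]=P_r(z)+O(\kappa^{-m}\kappa^{m+1}).$$
Put $k_{rj}=p_{rj}+\kappa b_{rj}g_r$ and $k_*\equiv p_*$. These functions are admissible in Algorithm 1 once $\kappa$ is small. Choose $a_*,a_0\ge0$ with $a_*w(p_*)-a_0=c_0-\sum a_{rj}w(p_{rj})$. Lemma 2 yields $\rho(\mu K)=\Phi(\mu)+O(\kappa)$ uniformly in $\mu$, proving (b).

Conversely, suppose $\varsigma w^{(m)}\ge0$ for some even $m$ and some sign $\varsigma$. Take $w^-(p)=1-w(1-p)$. For any $K$, each signed integrand of $\rho(\mu_zK)$ is, up to a constant, $w$ composed with an affine function of $z$. As $m$ is even, the $m$-th difference of $\varsigma\rho(\mu_zK)$ on the grid $0,1/m,\dots,1$ is nonnegative. For $\Phi(\mu)=-\varsigma(\int x\,d\mu)^m$, the same difference of $\varsigma\Phi(\mu_z)$ is $-m!/m^m$. The uniform distance is therefore at least $m!/(2m)^m$. ∎

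The theorem extends to dynamic programming. Let $\Phi$ be defined on all compactly supported laws and continuous on each $\mathcal P(I)$. Examples are $\rho$, $-\rho$, conditional value-at-risk, and another person's CPT-value. Define $Q_0=0$ and
$$Q_h(s,a)=\Phi\Big(\text{law of }\ r(s,a)+\gamma\max_{a'}Q_{h-1}(s',a')\Big),\qquad s'\sim\mathbb P(\cdot|s,a).$$
Define $Q_h^K$ by the same recursion, with $\rho(\mu K)$ in place of $\Phi(\mu)$.

**Corollary 1.** Under Assumption 1, for all $H,\epsilon,\xi$ there is one $\epsilon$-private mechanism such that $\|Q_h^K-Q_h\|_\infty\le\xi$ for all $h\le H$, in every finite Markov decision process with $|r|\le1$ and $0\le\gamma\le1$.

*Proof.* By compactness and induction, $|Q_h|\le B$ for $h\le H$, with $B$ independent of the process. Apply Theorem 1 on $I=[-B-2,B+2]$ with accuracy $\xi'$. Let $\omega$ be the modulus of continuity of $\Phi$ on $\mathcal P(I)$ in the Wasserstein metric, and put $e_h=\|Q_h^K-Q_h\|_\infty$. If $e_{h-1}\le1$, all targets lie in $I$, and coupling them through $s'$ gives $e_h\le\xi'+\omega(e_{h-1})$. Since $e_0=0$, a small enough $\xi'$ suffices. ∎

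### C. Error Analysis

**Assumption 2.** The weights $w^\pm$ are regular of orders $\eta_\pm$. We put $\eta=\min(\eta_+,\eta_-)$.

We need three intermediate results. They describe how well polynomials approximate a regular weight, how to build a polynomial from slightly perturbed powers, and how smooth the mean of the estimator is.

**Lemma 4.** Let $w$ be regular of order $\beta$.

(i) There is a uniformly convergent expansion $w=\sum_{l\ge0}P_l$ with $\deg P_l\le2^l$ and $\|P_l\|\le\int_0^1|P_l'|\le C4^{-\beta l}$.

(ii) If $m$ is a power of two and $\deg P\le m$, then $\|w-P\|\ge cm^{-2\beta}$.

*Proof.* (i) Put $W(\theta)=w(p)$ with $p=(1-\cos\theta)/2$, and let $d=\operatorname{dist}(\theta,\pi\mathbb Z)$. Then $\bar p\asymp d^2$. The chain rule and (1) give $|W'|\le Cd^{2\beta-1}$ and $|W'''|\le Cd^{2\beta-3}$. Using the first bound where $d\le2|h|$ and the second elsewhere,
$$\int_{-\pi}^{\pi}|W'(\theta+h)-2W'(\theta)+W'(\theta-h)|\,d\theta\le C|h|^{2\beta}.$$
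By Jensen's inequality, $T_n=W*\mathcal J_n$ satisfies $\int_{-\pi}^\pi|T_n'-W'|\le Cn^{-2\beta}$. Since $T_n$ is even, $T_n(\theta)-T_n(0)=U_n(p)$ for a polynomial $U_n$ of degree at most $n$. We have $U_n(0)=0$ and $\int_0^1|U_n'-w'|\le Cn^{-2\beta}$. Take $P_0=U_1$ and $P_l=U_{2^l}-U_{2^{l-1}}$.

(ii) Let $m=2^L$. We may assume $\|w-P\|\le m^{-2\beta}$, so that $\|P-\sum_{l\le L}P_l\|\le Cm^{-2\beta}$. Markov's inequality, applied to this difference and to each $P_l$, gives $\|P'\|\le Cm^{2-2\beta}$. Comparing $w$ and $P$ at $0$ and $t/m^2$ gives
$$2\|w-P\|\ge(ct^\beta-Ct)\,m^{-2\beta}.$$
Choose a small fixed $t>0$. ∎

**Lemma 5.** For $\beta\in(0,1)$ there is $D\ge1$ with the following property. If $n\ge1$, $\deg P\le n$ and $0<\kappa\le1/2$, then there are reals $c_0,\dots,c_{2n}$ with
$$\sum_j|c_j|\le(D/\kappa)^n\|P\|,\qquad\Big\|P(z)-\sum_{j=0}^{2n}c_j\Big(1+\frac{\kappa jz}{2n}\Big)^{\beta}\Big\|\le(D\kappa)^n\|P\| .$$

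*Proof.* Let $\ell_j$ be the Lagrange basis at the nodes $b_j=j/(2n)$. The absolute values of the coefficients of $\ell_j$ sum to at most
$$\frac{2^{2n}(2n)^{2n}}{j!\,(2n-j)!}\le(4e)^{2n}.$$
In particular, the coefficients $\pi_i$ of $P=\sum_jP(b_j)\ell_j$ satisfy $|\pi_i|\le C^n\|P\|$.

Define a linear functional on polynomials in $b$ of degree at most $2n$ by $\mathcal L(b^i)=\pi_i/\big(\binom\beta i\kappa^i\big)$, where $\pi_i=0$ for $i>n$. Put $c_j=\mathcal L(\ell_j)$. The first bound follows from $c(1+i)^{-2}\le|\binom\beta i|\le1$.

Interpolation gives $\sum_jc_jb_j^i=\mathcal L(b^i)$ for $i\le2n$. So the power series of $\sum_jc_j(1+\kappa b_jz)^\beta$ agrees with $P$ through degree $2n$. The remaining terms total at most $2\kappa^{2n+1}\sum_j|c_j|\le(D\kappa)^n\|P\|$. ∎

**Lemma 6.** Let $w$ be regular, and let $B_Nw(p)=\mathbb E\,w(\mathrm{Bin}(N,p)/N)$. For $k\ge1$ and $0<p<1$,
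$$|(B_Nw)^{(k)}(p)|\le C^kk!\,N\,\bar p^{\,1-k}.$$

*Proof.* We may assume $k\le N$. Let $\Delta_j$ be the $k$-th forward difference of $w$ at $j/N$ with step $1/N$, and put $j'=N-k-j$. Then
$$(B_Nw)^{(k)}(p)=\sum_{j=0}^{N-k}\frac{N!}{j!\,j'!}\,p^j(1-p)^{j'}\Delta_j .$$
Let $i=\min(j,j')$. If $i\le k$, use $|\Delta_j|\le2^k$ and $\binom{i+k}k\le4^k$. If $i>k$, the mean value theorem and (1) give $|\Delta_j|\le C^kk!/i^k$. In both cases,
$$|\Delta_j|\le C^k\Big[\tbinom{j+k}{k}^{-1}+\tbinom{j'+k}{k}^{-1}\Big].$$
The first term contributes at most
$$C^kk!\sum_j\tbinom N{j+k}p^j(1-p)^{j'}=C^kk!\,p^{-k}\,\mathbb P(\mathrm{Bin}(N,p)\ge k)\le C^kk!\,Np^{1-k}.$$
The second term is symmetric, with $1-p$ in place of $p$. ∎

We now construct the nearly unbiased noise.

**Proposition 2.** Under Assumption 2, for each $m=2^L$ there is an $\epsilon$-private mechanism with $b(K)\le Cm^{-2\eta}$ whose outputs have absolute utility at most $(2/\epsilon)^{C_0m}$.

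*Proof.* **Step 1: from CPT to polynomials.** Expand $w^\pm=\sum_lP_l^\pm$ by Lemma 4. Dropping the terms with $l>L$ changes $\rho(\mu)$ by at most $C4^{-\eta L}$.

Since $\mu(t,\infty)$ is monotone in $t$, the function $t\mapsto P_l^+(\mu(t,\infty))$ has total variation at most $C4^{-\eta l}$. The same holds for losses. Replace each integral over $[0,1]$ at level $l$ by a Riemann sum with $J_l=4^{L-l}$ points. The total error is at most
$$C\sum_{l\le L}4^{-\eta l}4^{l-L}\le C4^{-\eta L}.$$
So $\rho(\mu)$ is within $Cm^{-2\eta}$ of a sum that has, at each level $l\le L$, exactly $2J_l$ terms $\pm J_l^{-1}P_l^\pm(\mu(A))$. The sets $A$ are half-lines that do not depend on $\mu$.

**Step 2: from polynomials to powers.** Let $\beta=\eta_+$. Apply Lemma 5 to each term at level $l$, with $n=2^l$ and $\kappa=\epsilon/(8DJ_l)$. The total error is at most
$$C\sum_{l\le L}(8J_l)^{-2^l}\le C\sum_{l\le L}8^{-2^l}4^{l-L}\le Cm^{-2}.$$
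List all the resulting powers by one index $j$, and put $g_j=1/J_l$ for those from level $l$. Uniformly in $\mu$,
$$\rho(\mu)=\sum_jc_j\big(1+\theta_j\mu(A_j)\big)^\beta+O(m^{-2\eta}),\qquad0\le\theta_j\le\epsilon g_j/8.\tag{6}$$
Level $l$ has at most $6\cdot2^lJ_l$ powers, and $J_l^{2^l}\le4^m$. Hence
$$\sum_jg_j\le12m,\qquad\sum_j|c_j|\le C\sum_{l\le L}(8D^2J_l/\epsilon)^{2^l}\le(2/\epsilon)^{Cm}.\tag{7}$$

**Step 3: from powers to a mechanism.** We place the terms of (6) in the two tails of $w^+$. For $s\le1/4$, to be chosen below, put
$$s_j=s\,e^{-2(g_1+\dots+g_{j-1})-g_j},\qquad h_j=s_jg_j/2,\qquad q=s\,e^{-24m}.$$
The intervals $[s_je^{-g_j},s_je^{g_j}]$ have disjoint interiors and, by (7), lie in $[q,s]$. Since $g_j\le1$, they contain $[s_j-h_j,s_j+h_j]$. The function $f_j=s_j(1+\theta_j\mathbf 1_{A_j})$ satisfies $|f_j-s_j|\le\epsilon h_j/4$. Define
$$(p_j,k_j,a_j)=\begin{cases}\big(s_j,\ f_j,\ c_j/(\lambda_0s_j^\beta)\big)&\text{if }c_j\ge0,\\[2pt] \big(1-s_j,\ 1-f_j,\ |c_j|/(\lambda_1s_j^\beta)\big)&\text{if }c_j<0,\end{cases}$$
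where $\lambda_0,\lambda_1$ are the constants in (2) for $w^+$. Put $a_0=\sum_{c_j<0}a_j$.

After sorting by $p_j$, these data are admissible in Algorithm 1. By (2) and (5),
$$\rho(\mu K)=\sum_jc_j\big(1+\theta_j\mu(A_j)\big)^\beta+O\Big(s^\tau\sum_j|c_j|\Big).$$
Take $s=(\epsilon/2)^{C'm}$ with $C'$ large. By (7) the last term is $O(m^{-2})$, so (6) gives the bias bound. The outputs have absolute value at most
$$\sum_{j\ge1}a_j+\frac{a_0}{w^-(q)}\le Cq^{-2}\sum_j|c_j|\le(2/\epsilon)^{C_0m}.\qquad∎$$

Our second main result shows that no mechanism, bounded or not, gives a better rate.

**Theorem 2.** Under Assumption 2, for all $N\ge2$, $0<\epsilon\le1$ and $0\le\delta\le1/N$,
$$c\Big(1+\frac{\log N}{\log(2/\epsilon)}\Big)^{-2\eta}\le R_N(\epsilon,\delta)\le C\Big(1+\frac{\log N}{\log(2/\epsilon)}\Big)^{-2\eta}.$$

*Proof.* Write $\Lambda=\log N/\log(2/\epsilon)$.

**Upper bound.** By (1), both weights are $\eta$-Hölder. An empirical probability has mean absolute error at most $N^{-1/2}$. So for outputs in $[-M,M]$,
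$$\mathbb E|\hat\rho_N-\rho(\mu K)|\le CMN^{-\eta/2}.$$
Use Proposition 2 with the largest power of two $m$ such that $(2/\epsilon)^{C_0m}\le N^{\eta/4}$. Then $m\ge c(1+\Lambda)$, and the total error is at most $Cm^{-2\eta}+CN^{-\eta/4}$. Since $N^{-\eta/4}\le2^{-C_0m}$, this is $O(m^{-2\eta})$. If no such $m$ exists, $\Lambda$ is bounded and the constant output $0$ suffices.

**Lower bound.** Suppose $\eta=\eta_+$; otherwise use the inputs $0,-1$ in place of $0,1$. Let $K$ be $(\epsilon,\delta)$-private with worst-case error $R$. We may assume $R\le1$.

*Removing $\delta$.* Lemma 1 gives $\epsilon$-close laws $\nu_0,\nu_1$ with $K_i\ge(1-\delta)\nu_i$. Put $\nu_z=(1-z)\nu_0+z\nu_1$, and let $\mathbb E_z$ denote expectation for independent samples from $\nu_z$. We have $(\mu_zK)^{\otimes N}\ge(1-\delta)^N\nu_z^{\otimes N}$ and $(1-\delta)^N\ge1/4$. Therefore
$$\mathbb E_z|\hat\rho_N-w^+(z)|\le4R\qquad(0\le z\le1).\tag{8}$$

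*Bounding the spread of the noise.* Both weights have derivative at least $c$. Raising one sample from $y$ to $y'$ thus raises $\hat\rho_N$ by at least $c(y'-y)/N$. Resampling one sample and using (8) gives $\mathbb E_z|Y-Y'|\le CN$ for independent $Y,Y'$. In particular, $\mathbb E_z|Y|<\infty$. With $S_z(t)=\nu_z(t,\infty)$,
$$\int_{\mathbb R}\overline{S_z(t)}\,dt\le2\int_{\mathbb R}S_z(1-S_z)\,dt=\mathbb E_z|Y-Y'|\le CN.\tag{9}$$

*Smoothness of the mean.* Put $F(z)=\mathbb E_z\hat\rho_N$. Then
$$F(z)=\int_0^\infty B_Nw^+(S_z(t))\,dt-\int_{-\infty}^0B_Nw^-(1-S_z(t))\,dt .$$
The integrands are polynomials in $z$ of degree at most $N$. They are integrable for every $z\in[0,1]$, because $B_Nw^\pm(p)\le Np$. Hence $F$ is a polynomial, and we may differentiate under the integrals. By (3), $|\partial_zS_z|\le2\epsilon\,\overline{S_z}$. Lemma 6 and (9) now give
$$|F^{(k)}(z)|\le CN^2(C_1\epsilon)^kk!\qquad(k\ge1,\ 0\le z\le1).$$
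Also $\|F\|\le5$ by (8). Summing Taylor series shows that $|F|\le CN^2$ at all complex points within distance $r=1/(2C_1\epsilon)$ of $[0,1]$.

*Comparison with polynomials.* This region contains the ellipse with $\varrho=1+r$, and $\varrho\ge(2/\epsilon)^{c_1}$ for some $c_1>0$. By Bernstein's theorem, $F$ is within $CN^2(\epsilon/2)^{c_1m}$ of a polynomial of degree at most $m$. For $m$ a power of two, (8) and Lemma 4(ii) give
$$4R\ge\|F-w^+\|\ge cm^{-2\eta}-CN^2(\epsilon/2)^{c_1m}.$$
Let $m$ be the least power of two above $C_2(1+\Lambda)$. For a large constant $C_2$, we have $N^2(\epsilon/2)^{c_1m/2}\le1$ and $C2^{-c_1m/2}\le cm^{-2\eta}/2$. Thus $R\ge c(1+\Lambda)^{-2\eta}$. ∎

The lower bound uses privacy for only one fixed pair of inputs. Theorem 2 therefore also holds when, as in [1], only inputs within distance one are neighbors.

## VI. Evaluation for the Tversky–Kahneman Agent

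We evaluate the results analytically for the agent in the experiments of [1]. It has $u(x)=\operatorname{sgn}(x)|x|^{\alpha}$ with $\alpha=0.88$, and weights
$$w_\beta(p)=\frac{p^\beta}{(p^\beta+(1-p)^\beta)^{1/\beta}},$$
with $\beta=0.61$ for gains and $\beta=0.69$ for losses.

**Lemma 7.** For $1/2\le\beta<1$, the weight $w_\beta$ is regular of order $\beta$.

*Proof.* On the strip $0<\operatorname{Re}\zeta<1$, the sum $\zeta^\beta+(1-\zeta)^\beta$ has positive real part, so $w_\beta$ is holomorphic there. As $\zeta\to0$ in the strip,
$$w_\beta(\zeta)=\zeta^\beta+O(|\zeta|),\qquad1-w_\beta(1-\zeta)=\zeta^\beta/\beta+O(|\zeta|).$$
This gives (2). Cauchy's estimate on the disc of radius $\bar p/2$ about $p$, applied to $w_\beta$ or $1-w_\beta$, gives the upper bounds in (1). Applied to the two remainders, it gives the lower bound near the endpoints. Finally, $w_\beta'(p)$ has the sign of $\beta+x-(1-\beta)x^\beta$ with $x=p/(1-p)$. This is positive because $x^\beta\le1+x$. ∎

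Both theorems therefore apply, with $\eta=0.61$. We compare three designs.

**Gaussian noise.** Let $|X|\le1$, let $Z$ be an independent standard normal variable, and let $\sigma\ge1$. Then, for a constant $c_*>0$,
$$\rho(X+\sigma Z)=\sigma^\alpha\rho(Z)+c_*\sigma^{\alpha-1}\,\mathbb EX+O(\sigma^{\alpha-2}).$$
To see this, put $h=1/\sigma$, let $G$ be the normal tail function, and set $S_h(t)=\mathbb E\,G(t-hX)$. The gain part is $\sigma^\alpha\int_0^\infty w^+(S_h(t))\,d(t^\alpha)$. The Mills ratio bound gives $|\partial_h^iS_h|\le C(1+t)^iS_h$ for $i=1,2$, and $S_h\le G(t-1)\le G(-1)<1$. By (1), $|\partial_h^2w^+(S_h)|\le C(1+t)^2G(t-1)^{\eta}$, which is integrable. At $h=0$ the first derivative is a positive multiple of $\mathbb EX$. The signed loss part behaves in the same way. So under strong Gaussian noise, the agent ranks lotteries by their means to leading order.

**Optimal noise.** By Theorem 2, the best error is of order $(1+\log N/\log(2/\epsilon))^{-1.22}$. For small $\xi$, the number of samples needed for accuracy $\xi$ is $(2/\epsilon)^{\Theta(\xi^{-1/1.22})}$.

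**A different estimator.** This exponential cost comes from applying the agent's weights directly to privatized samples. Suppose instead that the samples are split among $2J$ equally spaced utility thresholds. Estimate each tail probability by randomized response, clip it to $[0,1]$, and only then apply $w^\pm$. The resulting Riemann sum has error $O\big(1/J+(J/(N\epsilon^2))^{\eta/2}\big)$. For the best $J$, this is $O\big((N\epsilon^2)^{-\eta/(2+\eta)}\big)$.

## VII. Conclusion

We asked which preferences a CPT agent is left with when privacy noise is placed inside its valuation. For standard weights, monotone private noise always leaves a bias, while general private noise can approximate any continuous preference. Whoever chooses the noise can thus choose the agent's objective without weakening the privacy guarantee.

In particular, noise can preserve the original valuation to any accuracy, but the optimal estimation error decays only as $(\log N)^{-2\eta}$. A learner that is free to change its estimator should debias probabilities before weighting them. Our mechanisms require knowledge of the agent's utility and weights. Noise that serves many agents at once, noise shared across samples, and the range $\delta>1/N$ remain open.
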